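# Lagrange Multipliers for ε-Pareto Solutions beyond Asplund Objective Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the approximate Lagrange multiplier rule, in Fréchet subdifferential form, for ε-Pareto solutions of locally Lipschitz problems posed on an Asplund space $X$ with values in a Banach space $Y$. We prove that the rule holds for all such problems if and only if $Y$ or the dual $X^*$ is an Asplund space. The answer is the same if only ordering cones with empty interior are admitted. In particular, for a reflexive decision space no assumption on the objective space is needed. The main tool is a theorem on the slope of a supremum of Lipschitz functions. We give applications to cone constraints, to a supremum rule which characterizes reflexivity, and to a metric characterization of the separable spaces with separable bidual.

**Keywords** Lagrange multipliers · ε-Pareto solutions · Fréchet subdifferential · Asplund spaces · Supremum functions · Metric trees

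## 1 Introduction

The natural ordering cones of many function spaces have no interior points, and Pareto minimizers may then have no nontrivial multiplier. Durea, Dutta and Tammer [1] showed that multipliers of norm one can nevertheless be found for approximate solutions. Near an ε-Pareto minimizer of $f:X\to Y$, some Lagrangian $y^*\circ f$, with $y^*$ positive and $\|y^*\|=1$, is almost stationary. They proved this for strictly Lipschitzian mappings between Asplund spaces and for locally Lipschitz mappings between Hilbert spaces.

These hypotheses exclude the objective spaces $\ell^1$ and $L^1$, which are among the motivating examples of [1]. They also exclude $C[0,1]$ and $L^\infty$, the usual spaces for infinite families of criteria or constraints.

Similar restrictions appear throughout the literature. The fuzzy calculus of Fréchet normals works on the graph of $f$ and requires both spaces to be Asplund [2, 3]. Chain rules for the approximate subdifferential in general Banach spaces require compactness of the difference quotients of $f$ [4]. The surjection theorems of [5, 6] assume a chain rule condition, which is verified there, for instance, for differentiable mappings or in reflexive spaces. For suprema of arbitrary families of functions, the general fuzzy rules of [7, 8] have an error that is small in the weak* topology rather than in norm.

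We determine when the assumption on the objective space can be dropped. Let $X$ be Asplund, as in [1]. Theorem 3.1 states that the Fréchet form of the multiplier rule holds for all locally Lipschitz problems with values in $Y$ if and only if

$$
Y \text{ is Asplund}\qquad\text{or}\qquad X^* \text{ is Asplund}.
$$

The sufficiency of the first condition is standard fuzzy calculus. The new assertions are that the second condition is sufficient and that there is no further case. Thus, for reflexive $X$, the rule holds for every Banach space $Y$, every ordering cone and every locally Lipschitz objective. For $X=c_0$ it fails, for a suitable cone, in every non-Asplund space $Y$.

When $Y$ is not Asplund, the usual linearization of the scalarizing functional is unavailable, and we work in the decision space instead. We take a minimal weak* compact convex set of descent velocities and use a differentiability point of its support function to keep many descent paths close together. Steering a path by the gradient of a smooth distance is an idea from approachability and differential games [9, 10], and minimal approachable sets occur in [11].

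The counterexamples use a theorem of Stegall [12] and an $\ell^1$-tree of the kind considered in [13]. Discrete trees are known to detect superreflexivity [14] and certain asymptotic properties of reflexive and quasi-reflexive spaces [15, 16]. As a by-product, we find that one real tree detects separability of the bidual.

Section 2 fixes the notation and collects the tools. Section 3 contains the characterization and its proof, and Section 4 the applications.

## 2 Preliminaries

All spaces are real. We write $U_X$ and $S_X$ for the closed unit ball and the unit sphere of a Banach space $X$, and $B(x,r)$, $B[x,r]$ for open and closed balls. The indicator and distance functions of a set $S$ are $I_S$ and $d_S$.

For a closed convex cone $K\subset Y$, let $K^*=\{y^*\mid y^*\ge0\text{ on }K\}$. Then

$$
d_{-K}(y)=\max\{y^*(y)\mid y^*\in K^*\cap U_{Y^*}\}. \tag{1}
$$

The maximizers are the subgradients of $d_{-K}$ at $y$, and they have norm one if $y\notin-K$.

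Let $K$ be pointed, $e\in K\cap S_Y$ and $\varepsilon>0$. Following [1], $\bar x\in S$ is an *$(\varepsilon,e)$-Pareto minimizer* of $f$ over $S$ if

$$
f(x)-f(\bar x)+\varepsilon e\notin-K\quad\text{for all }x\in S.
$$

A Pareto minimizer has this property for all $\varepsilon$ and $e$.

The Fréchet subdifferential $\partial_Fu(x)$, at a point where $u$ is finite, consists of all $x^*$ with $u(x')\ge u(x)+x^*(x'-x)+o(\|x'-x\|)$. The Mordukhovich subdifferential and normal cone are $\partial_M$ and $N_M$, and $\partial_P$ is the proximal subdifferential.

A Banach space is *Asplund* if every continuous convex function on it is Fréchet differentiable on a dense set. Equivalently, all its separable subspaces have separable duals. We use the following facts [3, 17, 18].

- **(A1)** Reflexive spaces are Asplund. Closed subspaces, quotients and finite products of Asplund spaces are Asplund.
- **(A2)** A space which is reflexive or has a separable dual admits an equivalent norm that is Fréchet differentiable off the origin.
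- **(A3)** On an Asplund space, let $u_1$ be locally Lipschitz and $u_2$ lower semicontinuous, and let $u_1+u_2$ have a finite local minimum at $x$. For each $\delta>0$ there are $x_i\in B(x,\delta)$ and $x_i^*\in\partial_Fu_i(x_i)$ with $\|x_1^*+x_2^*\|<\delta$.

For $O\subset X$, the *slope* of $u:O\to\mathbb R$ at $x\in O$ is

$$
|\nabla u|(x)=\limsup_{x'\to x,\ x'\in O\setminus\{x\}}\frac{(u(x)-u(x'))^+}{\|x-x'\|},
$$

with value $0$ at isolated points. The next two lemmas are well known; see [19].

**Lemma 2.1** *Let $S$ be closed, $\Omega$ open and $O=S\cap\Omega$. Let $u$ be Lipschitz on $O$ with $|\nabla u|\ge c>\gamma>0$ everywhere. If $x\in O$, $t>0$ and $B[x,t]\subset\Omega$, then $u(x')<u(x)-\gamma t$ for some $x'\in S\cap B[x,t]$.*

*Proof* Otherwise, take $c'\in(\gamma,c)$. Ekeland's principle on $S\cap B[x,t]$ gives a point at distance at most $\gamma t/c'<t$ from $x$ at which the slope is at most $c'$. □

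**Lemma 2.2** *Let $u:X\to\mathbb R$ be locally Lipschitz, $S$ closed and $x\in S$. Every $x^*\in\partial_F(u+I_S)(x)$ satisfies $\|x^*\|\ge|\nabla(u|_S)|(x)$. If $X$ is Asplund and $|\nabla(u|_S)|(x)<\lambda$, then $u+I_S$ has Fréchet subgradients of norm less than $\lambda$ at points of $S$ arbitrarily close to $x$.*

*Proof* The first assertion follows from the definitions. For the second, choose $\lambda'$ strictly between the slope and $\lambda$. The function $\lambda'\|\cdot-x\|+(u+I_S)$ has a local minimum at $x$, and (A3) applies. □

We next introduce the tree. Let $\mathcal N$ be the set of finite words over the countable alphabet $\mathbb Q_{>0}\times\{0,1\}$. Write $\mu\preceq\nu$ if $\mu$ is an initial segment of $\nu$, and let $[\mu\preceq\nu]$ be $1$ in this case and $0$ otherwise. With $\delta_\nu$ the unit vectors of $\ell^1(\mathcal N)$, put

$$
b_\emptyset=0,\qquad b_{\nu(q,i)}=b_\nu+q\delta_\nu,\qquad T_\nu=b_\nu+\mathbb R_+\delta_\nu,\qquad \mathbb T=\operatorname{cl}\bigcup_\nu T_\nu .
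$$

Thus two new rays start from each positive rational point of each ray. With the $\ell^1$ metric, $\mathbb T$ is a complete separable $\mathbb R$-tree. Complete $\mathbb R$-trees are hyperconvex [20]. Consequently, a Lipschitz map from a subset of a metric space into $\mathbb T$ extends to a Lipschitz map on the whole space [21].

Stegall's theorem [12, Theorem 1], applied to a separable subspace with nonseparable dual and combined with the Hahn–Banach theorem, gives the following. If $W$ is not Asplund and $\eta>0$, there are $w_s\in2U_W$, indexed by finite binary words, and $w_\beta^*\in U_{W^*}$, indexed by infinite binary words, with $|w_\beta^*(w_s)-[s\preceq\beta]|\le\eta$.

Enumerate our alphabet and code $\nu=(n_1,\dots,n_k)$ by $s(\nu)=0^{n_1}1\cdots0^{n_k}1$. Using the words $s(\mu)$ and $s(\nu)000\cdots$, we obtain $w_\mu\in2U_W$ and $w_\nu^*\in U_{W^*}$ with

$$
|w_\nu^*(w_\mu)-[\mu\preceq\nu]|\le\tfrac1{18}\qquad(\mu,\nu\in\mathcal N). \tag{2}
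$$

**Proposition 2.1** *If $X$ or $X^*$ is not Asplund, then $\mathbb T$ admits a bi-Lipschitz embedding into $X$.*

*Proof* Suppose first that $X^*$ is not Asplund, and use (2) with $W=X^*$. We construct $x_\nu\in U_X$ and $x_\nu^*\in4U_{X^*}$ such that

$$
|x_\mu^*(x_\nu)-[\mu\preceq\nu]|\le\tfrac16 . \tag{3}
$$

Enumerate $\mathcal N$ so that every word follows its proper initial segments, and treat the words in this order.

For the empty word put $\iota(\emptyset)=\emptyset$ and $x_\emptyset^*=w_\emptyset$. For a word $\nu$ with parent $\nu^-$, choose two distinct, previously unused immediate successors $\iota(\nu),\iota'(\nu)$ of $\iota(\nu^-)$ such that

$$
x_\nu^*:=w_{\iota(\nu)}-w_{\iota'(\nu)}
$$

has modulus at most $1/6$ on the finitely many vectors already chosen. This is possible because there are infinitely many successors and the $w_\mu$ are bounded. Once $x_\nu^*$ is defined, Goldstine's theorem gives $x_\nu\in U_X$ that agrees with $w^*_{\iota(\nu)}$ within $1/18$ on all functionals chosen so far.

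The initial segments of $\iota(\nu)$ are exactly the words $\iota(\mu)$ with $\mu\preceq\nu$. Hence (2) implies (3).

Define $J:\ell^1(\mathcal N)\to X$ by $J\delta_\nu=x_\nu$. Take $m\in T_\nu$ and $m'\in T_{\nu'}$, and let $\mu$ be the longest common initial segment of $\nu$ and $\nu'$. Let $a,a'$ be the sums of the coordinates of $m,m'$ strictly beyond $\mu$, and put $b=m_\mu-m'_\mu$. Then

$$
d:=\|m-m'\|_1=|b|+a+a'.
$$

By (3), for every $\kappa$ the sum of the coordinates of $m-m'$ over the words $\succeq\kappa$ has modulus at most

$$
\Delta:=4\|Jm-Jm'\|+d/6.
$$

Taking for $\kappa$ the word $\mu$ and its immediate successors, we see that $|b+a-a'|$, $a$ and $a'$ are at most $\Delta$. Thus

$$
d\le|b+a-a'|+2\max(a,a')\le3\Delta,
$$

so $d\le24\|Jm-Jm'\|$. By continuity this holds on $\mathbb T$.

If $X$ is not Asplund, use (2) with $W=X$ and put $J\delta_\nu=w_\nu$. Now the sums over the words $\preceq\kappa$ have modulus at most $\Delta$. For $\kappa=\mu,\nu,\nu'$ they equal $b$, $b+a$ and $b-a'$. Again $d\le3\Delta$. □

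## 3 Main Results

**Theorem 3.1** *Let $X$ be an Asplund space and $Y$ a Banach space. The following assertions are equivalent.*

(i) *Let $K\subset Y$ be a closed convex pointed cone, $e\in K\cap S_Y$, $S\subset X$ closed and $f:X\to Y$ locally Lipschitz. If $\bar x$ is an $(\varepsilon,e)$-Pareto minimizer of $f$ over $S$ and $\lambda,r>0$ satisfy $\lambda r>\varepsilon$, then there are $x\in S\cap B(\bar x,r)$ and $y^*\in K^*\cap S_{Y^*}$ with*

$$
0\in\partial_F(y^*\circ f+I_S)(x)+\lambda U_{X^*}. \tag{4}
$$

(ii) *Assertion* (i) *holds whenever $\operatorname{int}K=\emptyset$, $S=X$ and $f$ is globally Lipschitz.*

(iii) *At least one of the spaces $X^*$ and $Y$ is Asplund.*

The proof is completed after Theorem 3.4. Its main part is the following result, in which the objective space does not appear.

**Theorem 3.2** *Let $S\subset X$ be closed, $\Omega\subset X$ open and $O=S\cap\Omega\ne\emptyset$. Let $\mathcal F$ be a nonempty convex set of $L$-Lipschitz functions on $O$ whose supremum $\varphi$ is finite. Assume one of the following:*

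(a) *$X$ and $X^*$ are Asplund, and $\mathcal F$ is compact for pointwise convergence;*

(b) *$X$ is reflexive.*

*If $|\nabla u|\ge c>0$ on $O$ for every $u\in\mathcal F$, then $|\nabla\varphi|\ge c$ on $O$.*

*Proof* **Step 1: Reduction to a smooth space.** In case (a), fix $\bar x\in O$ and $c_1\in(0,c)$. Let $x\in O$, and let $t>0$ be rational with $B[x,t]\subset\Omega$. By Lemma 2.1, the open sets

$$
\{u\mid u(x')<u(x)-c_1t\},\qquad x'\in S\cap B[x,t],
$$

cover $\mathcal F$, so finitely many points $x'$ suffice. There is therefore a countable set $Q\subset O$ which contains $\bar x$ and contains such a finite set for each $x\in Q$ and each such $t$.

Put $O_0=\operatorname{cl}Q\cap\Omega$. Given $x\in O_0$, $u\in\mathcal F$ and a small rational $t>0$, approximate $x$ within $t^2$ by a point of $Q$. We find $x'\in Q$ with

$$
\|x'-x\|\le t+t^2,\qquad u(x')\le u(x)+Lt^2-c_1t.
$$

Hence every $u|_{O_0}$ has slope at least $c_1$ everywhere.

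Slopes do not increase under restriction, and $\bar x$, $c_1$ are arbitrary. So it suffices to prove the theorem in the closed span of $Q$. The dual of this subspace is separable, and it is Asplund because it is a quotient of $X^*$.

By (A2), in both cases we may now assume that $X$ has a norm $N$, Fréchet differentiable off the origin, with $\theta\|\cdot\|\le N\le\|\cdot\|$ for some $\theta>0$. Fix $\gamma\in(0,c)$. We shall prove $|\nabla\varphi|\ge\gamma$.

**Step 2: Common descent for finite families.** Give $E=X\times\mathbb R$ the sum norm, and write $\hat x=(x,\varphi(x))$ for $x\in O$. For a finite set $G\subset\mathcal F$, a *$G$-step of duration $t\ge0$* from $x\in O$ to $x'\in O$ means that

$$
\|x'-x\|\le t,\qquad u(x')\le u(x)-\gamma t\quad(u\in G).
$$

For $t>0$ its *velocity* is $(\hat x'-\hat x)/t\in U_X\times[-L,L]$.

Such a step exists whenever $t>0$ and $B[x,t]\subset\Omega$. Indeed, assume $G\ne\emptyset$ and, for $\alpha>0$, put

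$$
g(z)=\alpha\log\sum_{u\in G}\exp\frac{u(z)-u(x)}{\alpha}.
$$

For each $z\in O$ there is a convex combination $\bar u\in\mathcal F$ of the members of $G$ with

$$
g(z')-g(z)=\bar u(z')-\bar u(z)+o(\|z'-z\|).
$$

Thus $|\nabla g|\ge c$. For $\gamma'\in(\gamma,c)$, Lemma 2.1 gives $x'\in S\cap B[x,t]$ with

$$
\max_{u\in G}\,(u(x')-u(x))\le g(x')<\alpha\log|G|-\gamma't.
$$

For small $\alpha$ this is the required step.

**Step 3: A minimal set of velocities.** Let $V(x,G,\delta)$ be the weak* closure in $E^{**}$ of the velocities of the $G$-steps from $x$ with duration in $(0,\delta)$. For fixed $x$ these sets are nonempty, compact and directed downwards. Their intersection $V(x)$ is therefore nonempty and compact.

By compactness and Zorn's lemma, there is a minimal weak* compact convex set $C\subset U_{X^{**}}\times[-L,L]$ such that

$$
C\cap V(x)\neq\emptyset\quad\text{for all }x\in O. \tag{5}
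$$

Let $\sigma(h)=\max_{w\in C}w(h)$, for $h\in E^*$, be its support function.

A *requirement* is a triple $R=(G,H,\eta)$, where $G\subset\mathcal F$ and $H\subset E^*$ are finite and $\eta>0$. An *$R$-step* is a $G$-step which also satisfies

$$
h(\hat x'-\hat x)\le(\sigma(h)+\eta)t\qquad(h\in H).
$$

Consecutive $R$-steps combine into an $R$-step, and their durations add. By (5), there are $R$-steps of arbitrarily small positive duration from every point of $O$. We need more:

$$
\text{if }x\in O\text{ and }B[x,t]\subset\Omega,\text{ there is an $R$-step from $x$ of duration exactly $t$.} \tag{6}
$$

To see this, order $(S\cap B[x,t])\times[0,t]$ by putting $(y,s)\le(y',s')$ when $s\le s'$ and there is an $R$-step of duration $s'-s$ from $y$ to $y'$. Every nonempty chain is a Cauchy net, and its limit is an upper bound. So there is a maximal element $(y,s)\ge(x,0)$. If $s<t$, a short $R$-step from $y$ contradicts maximality. This proves (6).

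Steps 4–6 prove the following claim.

*Claim.* *If $\sigma$ is Fréchet differentiable at $p\in E^*$, with derivative $w=(v,a)\in X^{**}\times\mathbb R$, then $a\le-\gamma$.*

Note that $w\in C$, since every maximizer of $p$ on $C$ is a subgradient of $\sigma$ at $p$.

**Step 4: Choice of a starting point.** Fix $\epsilon>0$. Choose $\rho>0$ such that

$$
\sigma(p+\rho q)\le\sigma(p)+\rho w(q)+\rho\epsilon\qquad(q\in U_{E^*}).
$$

Define the *defect* of a step of duration $t$ from $x$ to $x'$ by

$$
D=\rho^{-1}\bigl(\sigma(p)t-p(\hat x'-\hat x)\bigr).
$$

Defects add when steps are combined. If $\|q\|\le1$, $p+\rho q\in H$ and $\eta\le\rho\epsilon$, then every $(G,H,\eta)$-step satisfies

$$
q(\hat x'-\hat x)\le(w(q)+2\epsilon)t+D. \tag{7}
$$

The set $C'=\{w'\in C\mid w'(p)\le\sigma(p)-\rho\epsilon\}$ is a proper, possibly empty, weak* compact convex subset of $C$. By minimality, $V(x_0)\cap C'=\emptyset$ for some $x_0\in O$. This empty set is the intersection of the downward directed family of compact sets

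$$
\{w'\in V(x_0,G,\delta)\mid w'(h)\le\sigma(h)+\eta\ \ (h\in H),\ \ w'(p)\le\sigma(p)-\rho\epsilon\}.
$$

One of them must be empty. Hence there are a requirement $R_0=(G_0,H_0,\eta_0)$ and a number $\tau>0$, with $B[x_0,\tau]\subset\Omega$, such that

$$
\text{every $R_0$-step from $x_0$ of duration $\tau$ has defect at most }\epsilon\tau. \tag{8}
$$

Strengthening $R_0$ preserves (8). We may thus assume $\eta_0\le\rho\epsilon$ and $p+\rho(0,-1)\in H_0$. By (7) and (8), the endpoint $z$ of any step as in (8) satisfies

$$
\varphi(z)-\varphi(x_0)\ge(a-3\epsilon)\tau. \tag{9}
$$

**Step 5: Keeping descent paths together.** We construct an $R_0$-step of duration $\tau$ from $x_0$ to a point $z$ with the following property. For each $u\in\mathcal F$ there is $x^u\in O$ such that

$$
\|x^u-z\|\le12\epsilon\tau/\theta,\qquad u(x^u)\le u(x_0)-(\gamma-\epsilon)\tau. \tag{10}
$$

Put $\psi=(N^2+\epsilon^2\tau^2)^{1/2}$. This function is of class $C^1$, with $\|\psi'\|\le1$, $\psi(0)=\epsilon\tau$ and $\psi\ge\theta\|\cdot\|$. Let $\omega(y)$ be the largest $t\in(0,\tau]$ for which

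$$
\psi(y+y')\le\psi(y)+\psi'(y)y'+\epsilon\|y'\|\qquad(\|y'\|\le2t). \tag{11}
$$

Since $\psi'$ is continuous, $\omega$ is locally bounded away from zero. It is therefore bounded away from zero on every compact set.

*Case* (a). We construct times $s_k$, points $z_k$ and nonempty finite sets $P_k$, starting with $s_0=0$, $z_0=x_0$ and $P_0=\{x_0\}$. Each point $y\in P_k\cup\{z_k\}$ will be the endpoint of an $R_0$-step from $x_0$ of duration $s_k$, whose defect we denote by $D_k(y)$. We maintain

$$
\min_{x\in P_k}u(x)\le u(x_0)-(\gamma-\epsilon)s_k\qquad(u\in\mathcal F), \tag{12}
$$

$$
\psi(x-z_k)\le\epsilon\tau+6\epsilon s_k+D_k(x)+D_k(z_k)\qquad(x\in P_k). \tag{13}
$$

Both hold for $k=0$. If $s_k<\tau$, put

$$
t_k=\min\Bigl\{\tau-s_k,\ \min_{x\in P_k}\omega(x-z_k)\Bigr\},\qquad s_{k+1}=s_k+t_k,
$$

and let $q_x=(\psi'(x-z_k),0)\in U_{E^*}$ for $x\in P_k$. The following steps all have duration $t_k$. They exist by (6), since the balls involved lie in $B[x_0,\tau]$.

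- From $z_k$, take one step for the requirement $R_0$ enlarged by all the functionals $p-\rho q_x$, $x\in P_k$. Its endpoint is $z_{k+1}$.
- From each $x\in P_k$ and for each $u\in\mathcal F$, take a step for $R_0$ enlarged by $u$ and by $p+\rho q_x$.

For fixed $x$, let $x'$ run over the endpoints of the steps of the second kind. The open sets $\{u\mid u(x')<u(x)-(\gamma-\epsilon)t_k\}$ cover $\mathcal F$. Retain finitely many $x'$ whose sets still cover $\mathcal F$, and call them the successors of $x$. Let $P_{k+1}$ consist of all successors of points of $P_k$. Then (12) persists.

Let $x'$ be a successor of $x$. Let $D$ and $\tilde D$ be the defects of the steps from $x$ to $x'$ and from $z_k$ to $z_{k+1}$. Apply (11), and then (7) with $q_x$ and with $-q_x$:

$$
\begin{aligned}
\psi(x'-z_{k+1})-\psi(x-z_k)
&\le q_x(\hat x'-\hat x)-q_x(\hat z_{k+1}-\hat z_k)+2\epsilon t_k\\
&\le (w(q_x)+2\epsilon)t_k+D+(-w(q_x)+2\epsilon)t_k+\tilde D+2\epsilon t_k\\
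&=6\epsilon t_k+D+\tilde D.
\end{aligned}
$$

Thus (13) persists as well.

The construction reaches $s_n=\tau$ for some finite $n$. Suppose it does not. Then $\sum t_k\le\tau$, so $(z_k)$ converges. For $j\ge k$, every point of $P_j$ lies within $\sum_{i\ge k}t_i$ of the finite set $P_k$. Hence $\bigcup_kP_k$ is totally bounded, and all the differences $x-z_k$, $x\in P_k$, lie in one compact set. There $\omega\ge\omega_0>0$. As $t_k<\tau-s_k$ for all $k$, we obtain $t_k\ge\omega_0$ for all $k$, a contradiction.

Put $z=z_n$. By (8) and (13), $\psi(x-z)\le9\epsilon\tau$ for $x\in P_n$. Together with (12), this gives (10).

*Case* (b). Now $v\in U_X$, and we can follow a straight line. Fix $u\in\mathcal F$ and start from $x_0$ at time $s_0=0$. Given $x_k$ and $s_k<\tau$, put

$$
y_k=x_k-x_0-s_kv,\qquad t_k=\min\{\tau-s_k,\omega(y_k)\},\qquad s_{k+1}=s_k+t_k.
$$

Take a step of duration $t_k$ from $x_k$ to a point $x_{k+1}$, for $R_0$ enlarged by $u$ and by $p+\rho(\psi'(y_k),0)$. If $D$ is its defect, (7) and (11) give

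$$
\psi(y_{k+1})-\psi(y_k)\le4\epsilon t_k+D.
$$

The process stops, since otherwise $(y_k)$ would converge and the $t_k$ would be bounded away from zero. By (8), its endpoint $x^u$ satisfies

$$
\|x^u-x_0-\tau v\|\le6\epsilon\tau/\theta,\qquad u(x^u)\le u(x_0)-\gamma\tau.
$$

Taking one of the points $x^u$ as $z$, we obtain (10).

**Step 6: Conclusion.** By (10), every $u\in\mathcal F$ satisfies

$$
u(z)\le\varphi(x_0)-(\gamma-\epsilon)\tau+12L\epsilon\tau/\theta.
$$

Take the supremum over $u$ and compare with (9). We get $a\le-\gamma+4\epsilon+12L\epsilon/\theta$. Since $\epsilon$ is arbitrary, the Claim follows.

The space $E^*$ is Asplund, so there are differentiability points $p_n$ of $\sigma$ converging to $(0,1)$. Their derivatives $w_n=(v_n,a_n)$ lie in the bounded set $C$. Therefore

$$
\sigma(0,1)=\lim\sigma(p_n)=\lim w_n(p_n)=\lim a_n\le-\gamma.
$$

Now let $x\in O$ and $\gamma''\in(0,\gamma)$. By (5), there are steps from $x$ of arbitrarily small duration $t>0$ with $\varphi(x')<\varphi(x)-\gamma''t$. Since $0<\|x'-x\|\le t$, we conclude that $|\nabla\varphi|(x)\ge\gamma''$. Letting $\gamma''\uparrow\gamma$ and then $\gamma\uparrow c$ completes the proof. □

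We now derive the multiplier rule, in a form that also covers constraint systems.

**Theorem 3.3** *Let $X$ be Asplund and $Y$ a Banach space, and assume that $X^*$ or $Y$ is Asplund. Let $K\subset Y$ be a closed convex cone, $S\subset X$ closed, $g:X\to Y$ locally Lipschitz, $\bar x\in S$ and $\lambda,r>0$. Suppose that*

$$
d_{-K}(g(\bar x))<\lambda r,\qquad g(x)\notin-K\quad\text{for all }x\in S\cap B(\bar x,r).
$$

*Then there are $x\in S\cap B(\bar x,r)$, $y^*\in K^*\cap S_{Y^*}$ and $x^*\in\partial_F(y^*\circ g+I_S)(x)$ with $\|x^*\|<\lambda$ and $y^*(g(x))>0$.*

*Proof* Put $\varphi=d_{-K}\circ g$ on $S$, and choose $\lambda_1$ with $\varphi(\bar x)/r<\lambda_1<\lambda$. Ekeland's principle gives $x_1\in S\cap B(\bar x,r)$ which minimizes $\varphi+\lambda_1\|\cdot-x_1\|$ on $S$. By assumption, $\varphi(x_1)>0$. Let $g$ be $L$-Lipschitz on an open ball $\Omega\subset B(\bar x,r)$ centered at $x_1$.

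By Lemma 2.2, it suffices to find $x\in S\cap\Omega$ and $y^*\in K^*\cap S_{Y^*}$ with

$$
|\nabla(y^*\circ g|_S)|(x)<\lambda,\qquad y^*(g(x))>0. \tag{14}
$$

Suppose that $X^*$ is Asplund. Choose $\beta\in(1/2,1)$ with $\beta\lambda>\lambda_1$, and put

$$
P=\{y^*\in K^*\cap U_{Y^*}\mid y^*(g(x_1))\ge\beta\varphi(x_1)\}.
$$

This set is nonempty, convex and weak* compact. By (1), its elements have norm at least $\beta$. Shrink $\Omega$ so that

$$
2\|g(x)-g(x_1)\|\le(1-\beta)\varphi(x_1)\qquad(x\in\Omega).
$$

For $x\in S\cap\Omega$, the maximum in (1) at $g(x)$ is then attained in $P$, and $y^*(g(x))>0$ for all $y^*\in P$.

Apply Theorem 3.2(a) to $\mathcal F=\{y^*\circ g\mid y^*\in P\}$ on $S\cap\Omega$. Since $|\nabla\varphi|(x_1)\le\lambda_1<\beta\lambda$, some member of $\mathcal F$ has slope less than $\beta\lambda$ at some point. Normalizing its multiplier gives (14).

Suppose now that $Y$ is Asplund, and let $\Gamma$ be the graph of $g|_S$. The function

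$$
d_{-K}(y)+\lambda_1\|x-x_1\|+I_\Gamma(x,y)
$$

has a minimum at $(x_1,g(x_1))$. For small $\delta>0$, (A3) in $X\times Y$ gives a point $x\in S$ within $\delta$ of $x_1$, a point $y$ within $\delta$ of $g(x_1)$, and

$$
(x^*,-z^*)\in\partial_FI_\Gamma(x,g(x)),\qquad y^*\in\partial_F d_{-K}(y),
$$

with $\|x^*\|\le\lambda_1+\delta$ and $\|z^*-y^*\|\le\delta$. For small $\delta$ we have $y^*\in K^*\cap S_{Y^*}$ and $y^*(g(x))>0$. As $g$ is Lipschitz near $x$,

$$
z^*(g(x')-g(x))\ge x^*(x'-x)+o(\|x'-x\|)\qquad(x'\in S).
$$

The slope in (14) is thus at most $\lambda_1+\delta+L\delta$, which is less than $\lambda$ for small $\delta$. □

For the converse, we construct a problem with an exact Pareto minimizer in which no normalized Lagrangian has a small Fréchet subgradient anywhere.

**Theorem 3.4** *Suppose that a closed hyperplane of the Banach space $X$ contains a bi-Lipschitz copy of $\mathbb T$ and that $Y$ is not Asplund. Then there are a closed convex pointed cone $K\ne\{0\}$ in $Y$ with empty interior, a Lipschitz mapping $f:X\to Y$ and $c>0$ such that $0$ is a Pareto minimizer of $f$ over $X$, while*

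$$
\|x^*\|\ge c\quad\text{for all }x\in X,\ y^*\in K^*\cap S_{Y^*},\ x^*\in\partial_F(y^*\circ f)(x).
$$

*Proof* The assertion is invariant under equivalent renormings. We may write $X=X_0\times\mathbb R$ and $Y=Y_0\times\mathbb R^2$, where $Y_0$ is not Asplund and $j:\mathbb T\to X_0$ is a bi-Lipschitz embedding. We arrange that $j$ is 1-Lipschitz and $j(0)=0$. The set $Z=j(\mathbb T)$ is closed. Extend $j^{-1}$ to an $\ell$-Lipschitz map $\pi:X_0\to\mathbb T$.

Use (2) with $W=Y_0$, and define an operator $A:\ell^1(\mathcal N)\to Y_0$ by

$$
A\delta_\emptyset=w_\emptyset,\qquad A\delta_{\nu(q,i)}=w_{\nu(q,i)}-w_{\nu(q,1-i)}.
$$

Then $\|A\|\le4$ and $A\delta_{\nu(q,0)}=-A\delta_{\nu(q,1)}$. Moreover, $w_\nu^*(A\delta_\mu)\ge8/9$ whenever $\mu\preceq\nu$. Therefore

$$
\|Am\|\ge\tfrac89\|m\|_1\qquad(m\in\mathbb T). \tag{15}
$$

With $M=5\ell+1$, put

$$
K=\{(y,s,0)\mid s\ge\|y\|\},\qquad
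f(x,\xi)=\bigl(A\pi(x),\ Md_Z(x)-\tfrac12\|\pi(x)\|_1,\ \xi\bigr).
$$

We have $f(0,0)=0$. If $f(x,\xi)\in-K$, then $\xi=0$ and

$$
\|A\pi(x)\|+Md_Z(x)\le\tfrac12\|\pi(x)\|_1.
$$

By (15), $\pi(x)=0$ and $x\in Z$, so $x=0$. Thus the origin is a Pareto minimizer.

The elements of $K^*$ are the triples $(y_0^*,\alpha,\beta)$ with $\alpha\ge\|y_0^*\|$. The corresponding Lagrangian is $u(x)+\beta\xi$, where

$$
u(x)=y_0^*(A\pi(x))-\tfrac\alpha2\|\pi(x)\|_1+\alpha Md_Z(x).
$$

We show that $|\nabla u|\ge\alpha/2$ on $X_0$. Off $Z$, the function $d_Z$ has slope $1$, and the sum of the first two terms is $5\alpha\ell$-Lipschitz. So the slope there is at least $\alpha$.

Let $x=j(m)\in Z$ and $t>0$. Choose a branching point $m'=b_\nu+q\delta_\nu$ with $\|m'-m\|_1\le t^2$. Next choose $i$ with $y_0^*(A\delta_{\nu(q,i)})\le0$. The point $x'=j(m'+t\delta_{\nu(q,i)})$ satisfies

$$
\|x'-x\|\le t+t^2,\qquad u(x')\le u(x)+5\alpha t^2-\tfrac\alpha2t.
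$$

Letting $t\downarrow0$ gives $|\nabla u|(x)\ge\alpha/2$.

By Lemma 2.2, each Fréchet subgradient of the Lagrangian has the form $(x_0^*,\beta)$ with $\|x_0^*\|\ge\alpha/2$. On $K^*$ the norm is equivalent to $\alpha+|\beta|$, and the assertion follows. □

*Proof of Theorem 3.1* For (iii)⇒(i), apply Theorem 3.3 to $g=f-f(\bar x)+\varepsilon e$. The implication (i)⇒(ii) is trivial.

Suppose that (iii) fails, and let $X_0$ be a closed hyperplane of $X$. By (A1), $X_0^*$ is not Asplund, so $X_0$ contains a bi-Lipschitz copy of $\mathbb T$ by Proposition 2.1. In the problem given by Theorem 3.4, the origin is an $(\varepsilon,e)$-Pareto minimizer for every $\varepsilon$ and $e$. Yet (4) holds nowhere when $\lambda<c$. Hence (ii) fails. □

The following corollary gives the rule in the forms used in [1].

**Corollary 3.1** *Let $X$ and $X^*$ be Asplund, for example let $X$ be reflexive, and let $Y$ be any Banach space. For data as in Theorem 3.1*(i)*, there are $x\in S\cap B(\bar x,r)$ and $y^*\in K^*\cap S_{Y^*}$ with*

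$$
0\in\partial_M(y^*\circ f)(x)+\lambda U_{X^*}+N_M(S,x).
$$

*If $X$ is a Hilbert space, then* (4) *can be obtained with $\partial_P$ in place of $\partial_F$.*

*Proof* The first assertion follows from (4) and the sum rule for $\partial_M$ [3, Theorem 2.33]. For the second, Theorem 3.3 gives a point of $S\cap B(\bar x,r)$ at which $y^*\circ f|_S$ has slope less than $\lambda$. Repeat the proof of Lemma 2.2 using the proximal version of (A3), which holds in Hilbert spaces [22, Chap. 1, Theorem 8.3]. □

**Remark 3.1** One may take $r=\sqrt\varepsilon$ and any $\lambda>\sqrt\varepsilon$. Compared with [1, Theorem 3.2], there is thus an arbitrarily small loss in the constant.

**Remark 3.2** The necessity in Theorem 3.1 concerns the Fréchet form (4), and the cone in Theorem 3.4 is constructed for the purpose. We do not know whether the weaker rule with $\partial_M$ can fail when $X$ is Asplund but neither $X^*$ nor $Y$ is.

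## 4 Applications

Our first application concerns *cone constraints*. The constraint space is arbitrary, so pointwise constraints in spaces of continuous or bounded functions are included.

**Theorem 4.1** *Let $X$ and $X^*$ be Asplund, and let $Y,Z$ be Banach spaces. Let $K,e,S,f$ be as in Theorem 3.1*(i)*. Let $Q\subset Z$ be a closed convex cone and $h:X\to Z$ locally Lipschitz. Suppose that $\bar x$ is an $(\varepsilon,e)$-Pareto minimizer of $f$ over $\{x\in S\mid h(x)\in-Q\}$ and that $\lambda,r>0$, $\lambda r>\varepsilon$. Then there are $x\in S\cap B(\bar x,r)$ and $(y^*,z^*)\in K^*\times Q^*$ with $\max(\|y^*\|,\|z^*\|)=1$ such that*

$$
0\in\partial_F(y^*\circ f+z^*\circ h+I_S)(x)+\lambda U_{X^*},\qquad
z^*(h(x))>-\varepsilon-\|f(x)-f(\bar x)\|.
$$

*Proof* Give $Y\times Z$ the sum norm. Apply Theorem 3.3 to the cone $K\times Q$ and the mapping $g=(f-f(\bar x)+\varepsilon e,\,h)$. □

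The second application concerns *supremum functions*. For equi-Lipschitz families on reflexive spaces, the weak* error of [7, 8] can be replaced by an error in norm, and a single evaluation point suffices.

**Theorem 4.2** *A Banach space $X$ is reflexive if and only if it has the following property.*

*Let $(g_i)_{i\in I}$ be functions on $X$ with a common Lipschitz constant and finite supremum $\varphi$. Let $x^*\in\partial_F\varphi(\bar x)$ and $\delta>0$. Then there are $x\in B(\bar x,\delta)$, finitely many indices $i_k$ with $g_{i_k}(\bar x)\ge\varphi(\bar x)-\delta$, and weights $\alpha_k\ge0$ of sum one such that*

$$
x^*\in\partial_F\Bigl(\sum_k\alpha_kg_{i_k}\Bigr)(x)+\delta U_{X^*}.
$$

*Proof* Let $X$ be reflexive, and let $L\ge1$ be a common Lipschitz constant. Put $\Omega=B(\bar x,\delta/(3L))$ and

$$
\mathcal F=\operatorname{conv}\{g_i-x^*\mid g_i(\bar x)\ge\varphi(\bar x)-\delta\}.
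$$

On $\Omega$, the omitted functions $g_i$ are at most $\varphi-\delta/3$. Hence $\sup\mathcal F=\varphi-x^*$ on $\Omega$, and this function has slope zero at $\bar x$. By Theorem 3.2(b), some $u\in\mathcal F$ has slope less than $\delta$ at a point of $\Omega$. Lemma 2.2 gives the conclusion.

If $X$ is not reflexive, choose $x^{**}\in X^{**}\setminus X$ and put $A=\ker x^{**}\cap U_{X^*}$. This set is convex and norm closed. By the Krein–Šmulian theorem it is not weak* closed. Take $A$ as the family of functions, and choose $x^*\notin A$ in its weak* closure. Then $x^*\in\partial_F\varphi(0)$, but the property fails for $\delta<d_A(x^*)$. □

Our last application is to the *metric geometry* of Banach spaces.

**Theorem 4.3** *A Banach space $X$ contains no bi-Lipschitz copy of $\mathbb T$ if and only if both $X$ and $X^*$ are Asplund. In particular, a separable Banach space has a separable bidual if and only if it contains no bi-Lipschitz copy of $\mathbb T$.*

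*Proof* One implication is Proposition 2.1. For the other, let $X$ and $X^*$ be Asplund. Then so are $X\times\mathbb R$ and its dual. If $X$ contained a copy of $\mathbb T$, Theorem 3.4 for the pair $(X\times\mathbb R,\ell^1)$ would contradict Theorem 3.1. The last assertion follows because a separable space is Asplund exactly when its dual is separable. □
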